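# The Cost of Outperforming the Energy Detector for Gaussian Signals with Generic Covariance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The complexity of detecting an $n$-dimensional Gaussian signal in white Gaussian noise is studied as a function of the required Bayesian error exponent. The signal covariance is known, its eigenvalues are bounded with a nondegenerate limiting distribution, and its eigenvectors are Haar distributed. Let $E_{sq}<E_o$ be the exponents of the energy detector and the optimal detector. Any exponent below $E_{sq}$ is attained with $2n$ operations. It is shown that, with probability $1-e^{-\Omega(n^2)}$, an exponent $E\in(E_{sq},E_o)$ costs

$$\Theta\Big(\frac{n^2}{\log n}\,\log\frac{E_o-E_{sq}}{E_o-E}\Big)$$

operations. The lower bound uses no unproved hardness assumption. It covers straight-line programs whose constants have logarithmic word length, and programs with arbitrary real constants that combine sign tests of bounded-degree polynomials. The number of bits needed to specify a detector of any structure is also determined up to a constant factor. If the eigenvalue distribution has finite logarithmic energy, coming within $\Delta$ of $E_o$ takes $(\frac14\log_2(\kappa/\Delta)+o(1))n^2$ bits as $n\to\infty$ and then $\Delta\to0$, with $\kappa$ explicit.

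**Keywords:** Quadratic detector, error exponent, asymptotic relative efficiency (ARE), computational complexity, free entropy

## 1. INTRODUCTION

This paper asks how much computation it takes to detect a correlated Gaussian signal with a given reliability. The observation $y\in\mathbb R^n$ follows one of two equally likely hypotheses,

$$H_0:\ y=\mathbf w,\qquad H_1:\ y=\mathbf w+\theta\,\mathbf s,$$

where the noise $\mathbf w\sim\mathcal N(0,I)$ and the signal $\mathbf s\sim\mathcal N(0,\Sigma_{\rm sig})$ are independent. The covariance under $H_1$ is $\Sigma=I+\theta^2\Sigma_{\rm sig}$. The designer knows it and may do unlimited computation off line.

The model describes a sensor network or an array observing a random field. Direct evaluation of the likelihood ratio takes order $n^2$ operations. The simple quadratic detector, or energy detector, compares $\sum y_i^2$ with a threshold and takes $2n$. Poor and Chang [2] introduced banded detectors as a compromise. Sung, Tong and Poor [1] compared the three structures for stationary signals through the ratio of error exponents, which is Chernoff's ARE [3], and found that a very narrow band can be almost optimal. These comparisons concern particular structures. They leave open whether the quadratic cost is ever necessary, and what the best detector of a given cost can achieve.

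We answer these questions for covariances in general position. Throughout,

$$\Sigma_U=U\Lambda_nU^T,\qquad U\in SO(n).\tag{1}$$

Here $\Lambda_n$ is diagonal with nonincreasing entries in $[1,M]$. Their empirical distribution $\mu_n$ converges to a law $\mu$ that is not a point mass. Probabilities over $U$ refer to Haar measure.

In the two program models of Section 3, and for all but an exponentially small fraction of the $U$, a detector with $o(n^2/\log n)$ operations cannot improve on the exponent of the energy detector. Beyond that scale, the gap to the optimal exponent closes exponentially in the number of operations (Theorem 5). For completely arbitrary detectors we determine the order of the number of bits needed to specify them. Near full efficiency we determine that number up to an additive $O(n^2)$, and up to $o(n^2)$ when $\mu$ has finite logarithmic energy (Theorem 6).

The lower bounds do not apply to equally spaced samples of a fixed stationary process, where the fast Fourier transform is available. Section 4 shows that the $n^2/\log n$ bound does hold for some stationary signals at irregularly placed sensors.

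Zhang and Poor [4] and Burnashev [5] study when one likelihood ratio detector can serve a set of covariances. Andoni et al. [6] show that $\Omega(n^2)$ bits are needed to approximate a quadratic form at every vector, whereas a detector need not approximate the likelihood ratio anywhere. Klartag and Regev [7] study the related communication problem of deciding whether a vector lies in a subspace. Dai, Liu and Rider [8] quantize subspaces under a prescribed distance. None of these works bounds the cost of an error exponent.

Our converse first reduces an arbitrary detector to a list of quadratic ones. This step uses Gaussian smoothing, as in [11], and the gradient complexity idea of Chatterjee and Dembo [9] and Eldan [10]. The counting of programs follows Shannon [12] and Goldberg and Jerrum [13], and the fast programs use Lupanov's table method [14]. The sharp bit count is a matrix analogue of the asymptotic tightness of the Shannon lower bound [15], with Voiculescu's free entropy [16] in place of differential entropy.

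Section 2 collects tools. Section 3 states and proves the main results. Section 4 treats examples, and Section 5 concludes.

## 2. PRELIMINARIES

Logarithms are natural. We write $\|A\|$ for the operator norm, $\|A\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}A^TB$. The law $\mathcal N(0,K)$ is $P_K$, with expectation $\mathbb E_K$. The relative entropy

$$D(K\|\Sigma)=\tfrac12\big[\operatorname{tr}\Sigma^{-1}K-n-\log\det\Sigma^{-1}K\big]$$

is strictly convex in $K\succ0$ and has compact sublevel sets. We use the Gibbs inequality

$$\int f\,d\pi\le D(\pi\|P)+\log\int e^f\,dP,\tag{2}$$

which is an equality when $d\pi\propto e^f dP$. In the next four theorems $C$ is an absolute constant.

**Theorem 1 (Concentration on the rotation group [17, Thm. 5.17]).** *Let $F$ be a function of independent Haar matrices in $SO(m)$ that is $\ell$-Lipschitz for the $\ell_2$-sum of the Frobenius metrics. Then $\Pr\{F\ge\mathbb EF+u\}\le\exp(-(m-2)u^2/(24\ell^2))$ for $u>0$.*

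**Theorem 2 (Sudakov [18, Sec. 7.4]).** *Let $\mathcal H$ be a bounded subset of a Euclidean space and $\Gamma$ a standard Gaussian vector. Then $\mathcal H$ has a $u$-net of size at most $\exp\big(Cu^{-2}(\mathbb E\sup_{G\in\mathcal H}\langle\Gamma,G\rangle)^2\big)$.*

**Theorem 3 (Warren; Pollack and Roy [19]).** *Any $m$ polynomials of degree at most $d\ge1$ in $v$ real variables realize at most $(Cmd)^v$ sign patterns in $\{-,0,+\}^m$.*

**Theorem 4 (Carbery and Wright [20]).** *A nonzero polynomial $p$ of degree at most $d$ in a standard Gaussian vector satisfies $\Pr\{|p|\le u\|p\|_{L^2}\}\le Cd\,u^{1/d}$.*

We also need three facts from Muirhead [21, Chs. 2–3]. Put $\Gamma_n(a)=\pi^{n(n-1)/4}\prod_{i=0}^{n-1}\Gamma(a-i/2)$. On positive definite matrices, define

$$d\mathsf m(Y)=\pi^{-n^2/2}\,\Gamma_n(n/2)\,(\det Y)^{-(n+1)/2}\,dY.$$

First, $\mathsf m$ is invariant under inversion and under congruence by invertible matrices. Second, in the coordinates $Y=U\operatorname{diag}(e^{z_i})U^T$ with $z_1<\dots<z_n$, it is the product of Haar probability measure and $\prod_{i<j}2\sinh\frac{z_j-z_i}2\,dz$. Third, for $a>(n-1)/2$ and $b>0$,

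$$\int_{0\prec B\prec I}(\det B)^a\det(I-B)^b\,d\mathsf m(B)=\frac{\Gamma_n(\frac n2)\,\Gamma_n(a)\,\Gamma_n(b+\frac{n+1}2)}{\pi^{n^2/2}\,\Gamma_n(a+b+\frac{n+1}2)}.\tag{3}$$

The following estimate is of the kind used in [16]. For a compactly supported law $\nu$, let

$$\chi(\nu,r)=\iint\log\Big(2\sinh\frac{|z-z'|+r}2\Big)\,d\nu(z)\,d\nu(z').$$

**Lemma 1.** *Let $\zeta_1\le\dots\le\zeta_n$ be uniformly bounded, with empirical law converging to $\nu$, and fix $r>0$. Let $\mathcal T_r$ be the set of matrices whose ordered log-eigenvalues satisfy $|z_i-\zeta_i|\le r$. Let $\mathcal T_r^+$ be the subset where also $z_i\ge\zeta_i$ for all $i$. Then*

$$\limsup\frac2{n^2}\log\mathsf m(\mathcal T_r)\le\chi(\nu,2r),$$

$$\liminf\frac2{n^2}\log\mathsf m(\mathcal T_r^+)\ge\max\Big\{\chi(\nu,0),\ \iint\log(|z-z'|+r)\,d\nu\,d\nu-3\Big\}.$$

*Proof:* The upper bound follows from $z_j-z_i\le\zeta_j-\zeta_i+2r$.

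For the lower bound, restrict $z_i-\zeta_i$ to $[r\frac{2i-1}{2n},r\frac in]$. This box has volume $e^{-o(n^2)}$, and on it $z_j-z_i\ge\zeta_j-\zeta_i+r\frac{j-i}{2n}$ for $i<j$. Let $\zeta(\cdot)$ be the quantile function of $\nu$. Fatou's lemma, with the integrable minorant $\min\{0,\log(r|u-v|/4)\}$, bounds the lower limit below by

$$\int_0^1\!\!\int_0^1\log\Big(2\sinh\frac{|\zeta(u)-\zeta(v)|+r|u-v|/2}2\Big)\,du\,dv.$$

This is at least $\chi(\nu,0)$. The other bound follows from $2\sinh(a/2)\ge a$, from $a+r|u-v|/2\ge(a+r)|u-v|/2$, and from $\iint\log(|u-v|/2)\,du\,dv>-3$. ∎

## 3. COMPLEXITY AND ASYMPTOTIC RELATIVE EFFICIENCY

A detector is a measurable function $\delta:\mathbb R^n\to[0,1]$, the probability of deciding $H_1$. It *attains $E$ at $\Sigma$* if

$$\tfrac12\mathbb E_I\,\delta+\tfrac12\mathbb E_\Sigma(1-\delta)\le e^{-nE}.$$

A *program* is a list of steps, each applying one operation to samples, constants or earlier results. The last step gives the decision. Fix an integer $w\ge2$. We allow programs of either of two types.

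* **Type I.** The operations come from a fixed finite set of Borel functions that includes $+,-,\times$ and comparison. They are performed exactly. The constants are fractions whose numerators and denominators have modulus at most $n^w$.
* **Type II.** The constants are arbitrary real numbers. The program first uses $+,-,\times$, then compares some results with constants, and then applies two-input logic gates to the outcomes. Each compared result must be a polynomial of degree at most $w$ in $y$.

Type I includes feedforward neural networks with $O(\log n)$-bit weights. Type II includes all division-free implementations of quadratic detectors, banks of such detectors, and detectors based on moments of bounded order.

The following quadratic detectors play a central role. For $J\succ0$, let

$$\ell_J(y)=\tfrac12y^T(I-J)y+\tfrac12\log\det J,$$

the log-likelihood ratio of $P_{J^{-1}}$ to $P_I$. For $s\in(0,1)$ we always write $t=1-s$. Define

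$$\Psi_s(J,\Sigma)=-\frac sn\log\mathbb E_\Sigma\,e^{-(t/s)\ell_J}=\frac1{2n}\Big[t\log\det J+s\log\det\Big(I+\frac ts\Sigma(I-J)\Big)\Big],\tag{4}$$

with value $-\infty$ if the expectation diverges. Since $\mathbb E_Ie^{\ell_J}=1$, Markov's inequality under each hypothesis shows that

$$1\{\ell_J\ge\tau\}\ \text{ attains } E \text{ at }\Sigma\ \text{ whenever }\ nE\le\tau\le n\Psi_s(J,\Sigma).\tag{5}$$

Put $X_U=tI+s\Sigma_U^{-1}$. Rearranging (4) gives

$$\Psi_s(J,\Sigma_U)=C_s(\mu_n)-d_s(X_U,J),\qquad C_s(\mu)=\tfrac12\int[\log(s+tx)-t\log x]\,d\mu(x).\tag{6}$$

Here $d_s(X,J)=\frac1n\sum_i g_s(z_i)$, the $e^{z_i}$ are the eigenvalues of $X^{-1}J$, and

$$g_s(z)=-\frac12\Big[tz+s\log\frac{1-te^z}s\Big]=\frac t{4s}z^2+O(|z|^3),$$

with $g_s(z)=\infty$ if $te^z\ge1$. The function $g_s$ is convex and vanishes only at its minimum $z=0$.

### 3.1 Error Exponents and Their Cost

The optimal exponent is the Chernoff information $E_o=\max_sC_s(\mu)$. By strict concavity, the maximum is attained at a unique $s_*\in(0,1)$.

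For the energy detector, let $q>0$ and $k>1$ solve

$$k=\int\frac{x}{1+qx}\,d\mu,\qquad k-1-\log k=\int\log(1+qx)\,d\mu-qk.\tag{7}$$

Let $q$ grow from $0$ to the value at which $k=1$. The left side of the second equation decreases strictly to $0$, and the right side increases strictly from $0$. The solution is therefore unique and continuous in $\mu$. With its best threshold, the energy detector has exponent

$$E_{sq}=\tfrac12(k-1-\log k).$$

Indeed, if $\frac ts(1-\frac1k)=q$, then (4) gives $\Psi_s(I/k,\Sigma_U)\to E_{sq}$, and the converse is contained in Theorem 5. Each $E<E_{sq}$ is thus attained in $2n$ steps for large $n$. Since $\mu$ is not a point mass, (6) gives $E_{sq}<E_o$.

A detector with exponent $E$ has ARE $E/E_o$. Set

$$L(E)=\log\frac{E_o-E_{sq}}{E_o-E},\qquad E_{sq}<E<E_o.$$

**Theorem 5.** *In model (1) there are $c,C>0$, depending only on $\mu$, $M$, $w$ and the set of operations, such that the following hold for every $E\in(E_{sq},E_o)$ and all sufficiently large $n$.*

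*(a) For every $U$, some quadratic detector attains $E$ at $\Sigma_U$ and is computed, in both program types, in at most $CL(E)n^2/\log n$ steps.*

*(b) With probability at least $1-e^{-cL(E)n^2}$, no program of either type with at most $cL(E)n^2/\log n$ steps attains $E$ at $\Sigma_U$.*

In particular, programs with $o(n^2/\log n)$ steps almost surely have ARE at most $E_{sq}/E_o$, even when they are tailored to $U$.

Storage can be measured without a model of computation. Let $N_n(E)$ be the least size of a family of detectors that contains, for every $U$, a member attaining $E$ at $\Sigma_U$. Define

$$\overline R(E)=\limsup_n\frac{\log N_n(E)}{n^2},\qquad \underline R(E)=\liminf_n\frac{-1}{n^2}\log\sup_\delta\Pr\{\delta\text{ attains }E\text{ at }\Sigma_U\}.$$

A union bound gives $\underline R\le\overline R$. Descriptions of $Rn^2$ nats suffice for every $U$ if $R>\overline R(E)$. If $R<\underline R(E)$, then under any fixed encoding they suffice only with probability $e^{-\Omega(n^2)}$.

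**Theorem 6.** *In model (1), let $R$ denote either $\underline R$ or $\overline R$.*

*(a) There are $c,C>0$ such that $cL(E)\le R(E)\le CL(E)$ on $(E_{sq},E_o)$.*

*(b) As $\Delta\downarrow0$,*

$$R(E_o-\Delta)=\frac12\iint\log\Big(1+\frac{|x-x'|}{\sqrt\Delta}\Big)\,d\mu(x)\,d\mu(x')+O(1).\tag{8}$$

*(c) If the logarithmic energy $\mathcal I(\mu)=\iint\log|x-x'|\,d\mu\,d\mu$ is finite, then as $\Delta\downarrow0$,*

$$R(E_o-\Delta)=\frac14\log\frac\kappa\Delta+o(1),\tag{9}$$

*where, with $s=s_*$,*

$$\kappa=\frac{st}4\exp\Big\{\frac12+2\mathcal I(\mu)-2\int\log[x(s+tx)]\,d\mu(x)\Big\}.$$

*All the upper bounds are achieved by quadratic detectors.*

### 3.2 Reduction to Quadratic Detectors

Fix $0<\epsilon<\min\{E,1\}$ and put $\eta=\epsilon/2$. For a bounded function $f$, write $\bar f(x)=\mathbb Ef(x+\sqrt\eta\,z)$ with $z\sim P_I$. Call two detectors *close* if $|\bar\delta(x)-\bar\delta'(x)|\le1/4$ whenever $|x|\le n$.

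**Proposition 1.** *There are $c_0$ and $n_0$, depending only on $M,E,\epsilon$, such that for $n\ge n_0$ every detector $\delta'$ has a list of at most $e^{c_0n}$ matrices $J$, with $M^{-1}I\preceq J\preceq I$ and the following property. If $I\preceq\Sigma\preceq MI$ and some $\delta$ close to $\delta'$ attains $E$ at $\Sigma$, then $\Psi_s(J,\Sigma)\ge E-\epsilon$ for some $J$ in the list and some $s\in(0,1)$.*

The list does not depend on $\Sigma$, and its size is negligible on the scale $e^{n^2}$.

*Proof:* Let $\delta$ and $\Sigma$ be as stated. Put $E'=E-\epsilon$, $\Sigma_0=I$ and $\Sigma_1=\Sigma$. Consider the compact convex sets

$$\mathcal K_0=\{0\prec K\preceq MI:\ D(K\|I)\le nE'\},\qquad\mathcal K_1=\{0\prec K\preceq\Sigma:\ D(K\|\Sigma)\le nE'\}.$$

*Step 1: A Lipschitz function separates the two sets.* Let $K\in\mathcal K_j$ and $K'=K+\epsilon I$. Then $D(K'\|\Sigma_j)\le n(E-\epsilon/2)$.

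Under $P_{K'}$, the variable $\log(dP_{K'}/dP_{\Sigma_j})$ differs from its mean by $\frac12\sum(\lambda_i-1)(z_i^2-1)$. Here the $z_i$ are independent standard normals, and the $\lambda_i\in(0,M+1]$ are the eigenvalues of $\Sigma_j^{-1}K'$. By Bernstein's inequality, the variable exceeds $n(E-\epsilon/4)$ with exponentially small probability. Both error probabilities of $\delta$ are at most $2e^{-nE}$. A change of measure therefore gives $r=r(M,\epsilon)>0$ such that

$$\mathbb E_{K+\eta I}\,\bar\delta\le3e^{-r^2n}\ \ (K\in\mathcal K_0),\qquad\mathbb E_{K+\eta I}(1-\bar\delta)\le3e^{-r^2n}\ \ (K\in\mathcal K_1).\tag{10}$$

Define

$$B=\{x:\ |x|\le n,\ \bar\delta'(x)\ge\tfrac12\},\qquad\phi(x)=\max\{0,\ r\sqrt n-\operatorname{dist}(x,B)/\sqrt\eta\}.$$

With $\Phi$ the standard normal distribution function, the Neyman–Pearson lemma gives

$$\bar\delta(x)\ge\Phi\big(\Phi^{-1}(\bar\delta(x'))-|x-x'|/\sqrt\eta\big).$$

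On $B$ we have $\bar\delta\ge1/4$. Hence $\phi(x)>0$ implies $\bar\delta(x)\ge e^{-r^2n/2-o(n)}$. On the other hand, $x\notin B$ implies $|x|>n$ or $\bar\delta(x)\le3/4$.

Now apply (10) and Markov's inequality under $P_{K+\eta I}$. With probability tending to one, uniformly in $K$, we have $\phi=0$ if $K\in\mathcal K_0$ and $\phi=r\sqrt n$ if $K\in\mathcal K_1$. For large $n$, therefore,

$$\mathbb E_{K_1}\bar\phi-\mathbb E_{K_0}\bar\phi\ge r\sqrt n/2\qquad(K_0\in\mathcal K_0,\ K_1\in\mathcal K_1).\tag{11}$$

*Step 2: One of few hyperplanes separates them.* The Hessian of $\bar\phi$ is

$$H(x)=\eta^{-1/2}\,\mathbb E[\nabla\phi(x+\sqrt\eta z)\,z^T].$$

Since $|\nabla\phi|\le\eta^{-1/2}$, Bessel's inequality gives $\|H(x)\|_F\le1/\eta$. Let $\mathcal H$ be the closure of

$$\Big\{\int H\,d\pi:\ D(\pi\|P_I)\le n(E+M)\Big\}.$$

This set is compact and convex, and it depends on neither $\delta$ nor $\Sigma$.

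By the heat equation, the left side of (11) equals $\frac12\langle\int H\,d\pi,K_1-K_0\rangle$, where $\pi=\int_0^1P_{(1-v)K_0+vK_1}\,dv$. We have $D(K_1\|I)\le D(K_1\|\Sigma)+nM/2$, so convexity gives $\int H\,d\pi\in\mathcal H$. The minimax theorem now provides a single $G\in\mathcal H$ with $\langle G,K_1-K_0\rangle\ge r\sqrt n$ for all $K_0\in\mathcal K_0$ and $K_1\in\mathcal K_1$.

Let $\Gamma$ be a standard Gaussian matrix. Applying (2) to $\lambda\langle\Gamma,H\rangle$, and then Jensen's inequality, gives

$$\mathbb E\sup_{G\in\mathcal H}\langle\Gamma,G\rangle\le\inf_{\lambda>0}\Big[\frac{n(E+M)}\lambda+\frac\lambda{2\eta^2}\Big]=\frac{\sqrt{2n(E+M)}}\eta.$$

By Theorem 2, $\mathcal H$ has an $r/(2M)$-net of size at most $e^{c_0n}$. Since $\|K_1-K_0\|_F\le M\sqrt n$, some $G$ in this net satisfies

$$\langle G,K_1-K_0\rangle\ge1\qquad(K_0\in\mathcal K_0,\ K_1\in\mathcal K_1).\tag{12}$$

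*Step 3: The positive part of $G$ also satisfies (12).* Write $G=G_+-G_-$, and let $V$ be the range of $G_+$. Given $K_j\in\mathcal K_j$, form a Gaussian vector as follows. Its $V$-component has the same law as under $P_{K_j}$. Given that component, its $V^\perp$-component has the same conditional law as under $P_{\Sigma_j}$. Call its covariance $K_j'$.

The chain rule gives $D(K_j'\|\Sigma_j)\le D(K_j\|\Sigma_j)$. Also $K_0'=(K_0)_{VV}\oplus I\preceq MI$, and $K_1'\preceq\Sigma$ because $(K_1)_{VV}\preceq\Sigma_{VV}$. Thus $K_j'\in\mathcal K_j$.

The $V^\perp$ block of $K_1'$ dominates the conditional covariance $((\Sigma^{-1})_{V^\perp V^\perp})^{-1}\succeq I$. Hence $\langle G_-,K_1'-K_0'\rangle\ge0$, and

$$\langle G_+,K_1-K_0\rangle=\langle G_+,K_1'-K_0'\rangle\ge\langle G,K_1'-K_0'\rangle\ge1.$$

*Step 4: The list.* For each $G$ in the net, let

$$\mathcal C_G=\Big\{0\prec K\preceq MI:\ \langle G_+,K\rangle\ge1+\max_{K_0\in\mathcal K_0}\langle G_+,K_0\rangle\Big\}.$$

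If $\mathcal C_G$ is nonempty, let $K_*$ minimize $D(\cdot\|I)$ on it, and put $J=K_*^{-1}$ in the list. This construction does not involve $\Sigma$. We have $K_*\succeq I$, since raising an eigenvalue below one to one preserves membership in $\mathcal C_G$ and lowers the divergence. Also $D(K_*\|I)>nE'$, because $\mathcal C_G$ is disjoint from $\mathcal K_0$. In particular, $J\ne I$.

The optimality condition for $K_*$ is $\langle I-J,K-K_*\rangle\ge0$ on $\mathcal C_G$. For the $G$ in (12) we have $\mathcal K_1\subset\mathcal C_G$, so

$$\mathbb E_K\ell_J\ge\mathbb E_{K_*}\ell_J=D(K_*\|I)>nE'\qquad(K\in\mathcal K_1).$$

Let $K(u)=(\Sigma^{-1}+u(I-J))^{-1}\preceq\Sigma$. The divergence $D(K(u)\|\Sigma)$ is continuous in $u$, vanishes at $0$, and tends to infinity. Choose $u>0$ at which it equals $nE'$, and set $s=1/(1+u)$. Then $K(u)\in\mathcal K_1$, and the equality case of (2) gives

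$$n\Psi_s(J,\Sigma)=sD(K(u)\|\Sigma)+t\,\mathbb E_{K(u)}\ell_J\ge nE'.\qquad∎$$

Define

$$p_n(E)=\sup_{M^{-1}I\preceq J\preceq I}\Pr\{\Psi_s(J,\Sigma_U)\ge E\text{ for some }s\},\qquad\rho(E)=\liminf_n\frac{-\log p_n(E)}{n^2}.$$

Proposition 1 shows that, for each $\delta'$,

$$\Pr\{\text{some }\delta\text{ close to }\delta'\text{ attains }E\text{ at }\Sigma_U\}\le e^{c_0n}p_n(E-\epsilon).\tag{13}$$

In particular, $\underline R(E)\ge\rho(E-\epsilon)$.

### 3.3 Lower Bounds for Quadratic Detectors

**Proposition 2.** *For $E>E_{sq}$, we have $\rho(E)\ge(E-E_{sq})/(24M^3)$.*

*Proof:* In this proof, let $q$, $k$ and $E_{sq,n}$ be defined by (7) with $\mu_n$ in place of $\mu$. Put $K_1=(\Sigma_U^{-1}+qI)^{-1}$. Then $D(K_1\|\Sigma_U)=D(kI\|I)=nE_{sq,n}$. The matrix $W_U=K_1/k-I$ has trace zero and norm at most $M$.

Let $Z=I-kJ$. By (2),

$$n\Psi_s(J,\Sigma_U)\le sD(K_1\|\Sigma_U)+t\,\mathbb E_{K_1}\ell_J=nE_{sq,n}+t\big[\tfrac12\langle Z,W_U\rangle-D(kI\|J^{-1})\big].$$

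Since $\xi-1-\log\xi\ge(\xi-1)^2/(2M)$ on $(0,M]$, we have $D(kI\|J^{-1})\ge\|Z\|_F^2/(4M)$. Put $a=E-E_{sq,n}$, which is positive for large $n$. If $\Psi_s\ge E$ for some $s$, then $Z\ne0$ and

$$\langle Z,W_U\rangle\ge2na+\frac{\|Z\|_F^2}{2M}\ge2\sqrt{na/M}\,\|Z\|_F.$$

As a function of $U$, the left side has mean zero and Lipschitz constant at most $2M\|Z\|_F$. Theorem 1 bounds the probability of this event by $\exp(-n(n-2)a/(24M^3))$. ∎

Near $E_o$ we compare volumes instead. By invariance, $V_s(\Delta)=\mathsf m\{Y:d_s(Y,J)\le\Delta\}$ does not depend on $J$.

**Lemma 2.** *As $\Delta\downarrow0$, uniformly for $s$ in compact subsets of $(0,1)$,*

$$\limsup_n\frac2{n^2}\log V_s(\Delta)\le\frac12\log\frac{4s\Delta}t-\frac14+O(\Delta).$$

*Proof:* The map $Y\mapsto B=tJ^{1/2}Y^{-1}J^{1/2}$ preserves $\mathsf m$. On the set $B\prec I$, where $d_s$ is finite,

$$e^{-\lambda n^2d_s(Y,J)}=\det(B/t)^{\lambda tn/2}\det((I-B)/s)^{\lambda sn/2}.$$

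Let $F(a)=\int_{a-1}^au\log u\,du$. For $\lambda>1/t$, formula (3) and Stirling's formula give

$$\lim_n\frac2{n^2}\log\int e^{-\lambda n^2d_s}\,d\mathsf m=F(1)+F(\lambda t)+F(\lambda s+1)-F(\lambda+1)-\lambda(t\log t+s\log s).$$

Now $F(1)=-\frac14$ and $F(a)=(a-\frac12)\log(a-\frac12)+O(1/a)$. The limit therefore equals $\frac12\log\frac s{t\lambda}-\frac34+O(1/\lambda)$. Finally, use $V_s(\Delta)\le e^{\lambda n^2\Delta}\int e^{-\lambda n^2d_s}\,d\mathsf m$ with $\lambda=1/(4\Delta)$. ∎

Let $\nu_s$ be the law of $\log(t+s/x)$ under $\mu$. It is the limiting law of the log-eigenvalues of $X_U$. Direct substitution gives

$$\chi(\nu_s,0)=\log s+\mathcal I(\mu)-\int\log[x(s+tx)]\,d\mu.\tag{14}$$

**Proposition 3.** *As $\Delta\downarrow0$, $\rho(E_o-\Delta)$ is at least the right side of (8). If $\mathcal I(\mu)$ is finite, it is at least the right side of (9).*

*Proof:* Let $S_\Delta=\{s:C_s(\mu)\ge E_o-2\Delta\}$. This interval shrinks to $s_*$ as $\Delta\downarrow0$. Suppose $\Psi_s(J,\Sigma_U)\ge E_o-\Delta$. Since $C_s(\mu_n)\to C_s(\mu)$ uniformly in $s$, (6) forces $s\in S_\Delta$ for large $n$.

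By (4), $\Psi_s$ is Lipschitz in $s$ on $S_\Delta$, uniformly in $n$, $J$ and $U$. So for any fixed $\gamma\in(0,\Delta)$ and large $n$,

$$d_s(X_U,J)\le\Delta+\gamma\tag{15}$$

for some $s$ in a fixed finite subset of $S_\Delta$. It suffices to bound the probability of (15) for each such $s$.

We first note that for $h\ge0$,

$$g_s(z-h)\le\min\Big\{g_s(z)+\frac h2,\ \ 2g_s(z)+\frac t{2s}h^2\Big\}.\tag{16}$$

The first bound holds because $g_s'\ge-1/2$. For the second, observe that $g_s''\le t/(2s)$ on $(-\infty,0]$, and hence $(g_s')^2\le(t/s)g_s$ there. Taylor's formula then settles the case $z\le0$. For $z>0$, use $g_s(z-h)\le\max\{g_s(z),g_s(-h)\}$.

Build $\mathcal T_r^+$ on the log-eigenvalues $\zeta_i$ of $X_U$. If $0\le z_i-\zeta_i\le r$, then $Y=U\operatorname{diag}(e^{z_i})U^T$ satisfies $X_U\preceq Y\preceq e^rX_U$. Passing from $X_U^{-1}J$ to $Y^{-1}J$ therefore lowers each ordered log-eigenvalue by an amount in $[0,r]$. By (16) and the product form of $\mathsf m$,

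$$\Pr\{(15)\}\cdot\mathsf m(\mathcal T_r^+)\le V_s\Big(\min\Big\{\Delta+\gamma+\frac r2,\ 4\Delta+\frac t{2s}r^2\Big\}\Big).$$

Take $r=\sqrt\Delta$ and apply Lemmas 1 and 2. This gives (8) as a lower bound, since $x\mapsto\log(t+s/x)$ is bi-Lipschitz on $[1,M]$, uniformly for $s$ near $s_*$.

Alternatively, let $n\to\infty$ and then $r,\gamma\to0$. This gives

$$\rho(E_o-\Delta)\ge\inf_{s\in S_\Delta}\Big[\frac12\chi(\nu_s,0)-\frac14\log\frac{4s\Delta}t+\frac18\Big]-O(\Delta).$$

If $\mathcal I(\mu)$ is finite, (14) shows that the right side is $\frac14\log(\kappa/\Delta)+o(1)$. ∎

Since $\mu$ is not a point mass, the right side of (8) exceeds a positive multiple of $\log(1/\Delta)$ for small $\Delta$. For $E$ bounded away from $E_o$, we have $L(E)=O(E-E_{sq})$. Propositions 2 and 3 therefore give $c_1>0$ such that

$$\rho(E)\ge c_1L(E)\qquad(E_{sq}<E<E_o).\tag{17}$$

### 3.4 Detectors That Meet the Bounds

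**Lemma 3.** *Let $A$ be an $m\times n$ matrix with $m\le n$ and $\|A\|\le1$, and let $b\ge1$ be an integer. There is $\hat A$ with $\|A-\hat A\|\le2^{-b}$ such that $\hat Ay$ is computed in $O(b(mn/\log n+n^{3/2}))$ steps, using only $+,-,\times$ and Type I constants.*

*Proof:* Let $N=N_0\lceil\sqrt n\rceil$. Round each entry of $NA$ to an adjacent integer, independently and without bias. The error matrix has independent centered entries bounded by one, so its norm is $O(\sqrt n)$ with positive probability [18, Thm. 4.4.5]. For a large absolute integer $N_0$ we obtain an integer matrix $B$ with $\|A-B/N\|\le1/2$. Each row of $A$ has $\ell_1$ norm at most $\sqrt n$, so $\sum|B_{ij}|=O(mn)$.

Split the coordinates into groups of size at most $l=\lfloor\frac16\log_2n\rfloor$, using $\lceil n/l\rceil$ groups. In each group there are at most $8^l\le\sqrt n$ integer vectors of $\ell_1$ norm at most $l$. Compute their inner products with $y$, each from an earlier one by one addition or subtraction. This takes at most $n^{3/2}$ steps.

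A row segment of $B$ with $\ell_1$ norm $a$ is a sum of $\lceil a/l\rceil$ of these vectors. Thus $By$ takes $O(mn/l)$ further steps. Repeat with $2(A-B/N)$ in place of $A$, for $b$ rounds in all, and combine the results. ∎

**Proposition 4.** *Theorem 5(a) holds.*

*Proof:* We give one construction for $E$ near $E_{sq}$ and another for the remaining range.

For the first, take $q,k$ from (7), and choose $s$ with $\frac ts(1-\frac1k)=q$. The limiting eigenvalue law of $K_1=(\Sigma_U^{-1}+qI)^{-1}$ has mean $k$ and is not a point mass. So there are $\gamma_0,\omega>0$ such that, for large $n$, at least $\gamma_0n$ eigenvalues exceed $k+2\omega$.

Given $\gamma\le\gamma_0$, let the rows of $A$ be $m=\lfloor\gamma n\rfloor$ orthonormal eigenvectors for these eigenvalues. Apply Lemma 3 with a fixed $b$ satisfying $3M2^{-b}\le\omega$. Then $\Pi=\hat A^T\hat A$ has rank at most $m$ and norm at most $4$, and

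$$\langle\Pi,K_1-kI\rangle\ge\omega m.$$

Let $J=I/k-h\Pi$. The derivative of $2n\Psi_s(J,\Sigma_U)$ at $h=0$ is $t\langle\Pi,K_1-kI\rangle$. For $0\le h\le1/(8k)$, the second derivative is $O(\|\Pi\|_F^2)=O(m)$. A fixed small rational $h$ therefore gives

$$\Psi_s(J,\Sigma_U)\ge E_{sq}+c_2\gamma-o(1),$$

with $c_2>0$ independent of $\gamma$ and $U$. Rounding $1/k$ to a multiple of $1/n$ affects only the $o(1)$ term. The statistic $(1-1/k)|y|^2+h|\hat Ay|^2$ takes $O(\gamma n^2/\log n)$ steps for large $n$. For $E\le E_{sq}+c_2\gamma_0/2$, choose $\gamma=2(E-E_{sq})/c_2=O(L(E))$.

For larger $E$, take $s=s_*$ and apply Lemma 3 to $A=I-X_U$. The matrix $J=I-(\hat A+\hat A^T)/2$ is within $2^{-b}$ of $X_U\succeq tI$. Hence $d_s(X_U,J)=O(4^{-b})$ once $b$ exceeds a constant. This is at most $(E_o-E)/2$ for some $b=O(1+L(E))$, which is $O(L(E))$ in this range. The statistic is $y^T\hat Ay$.

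In both constructions, $\Psi_s-E$ stays bounded away from zero. By (5), the threshold for $y^T(I-J)y$ can then be taken to be an integer of size $O(n)$. ∎

**Proposition 5.** *As $\Delta\downarrow0$, $\overline R(E_o-\Delta)$ is at most the right side of (8). If $\mathcal I(\mu)$ is finite, it is at most the right side of (9). Quadratic detectors achieve both bounds.*

*Proof:* Take $s=s_*$, fix $\gamma\in(0,1/2)$, and put $v=(1-2\gamma)4s\Delta/t$. The centered semicircle law of variance $v$ has support $[-2\sqrt v,2\sqrt v]$ and logarithmic energy $\frac12\log v-\frac14$. Let $\mathcal B$ be the set $\mathcal T_r^+$ built on its quantiles.

Choose $\Delta$ small, then $r$ small, then $n$ large. By the expansion of $g_s$, every $B\in\mathcal B$ satisfies

$$\|\log B\|\le3\sqrt v,\qquad d_s(I,B)\le(1-\gamma)\Delta.$$

Let $\mathcal T$ be the set $\mathcal T_{3\sqrt v}$ built on the log-eigenvalues of $X_U$. It does not depend on $U$. For each $U$, the set $X_U^{1/2}\mathcal BX_U^{1/2}$ lies in $\mathcal T$ and has measure $\mathsf m(\mathcal B)$. Its members $J$ satisfy $d_s(X_U,J)\le(1-\gamma)\Delta$.

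Draw $\lceil n^3\mathsf m(\mathcal T)/\mathsf m(\mathcal B)\rceil$ matrices independently from $\mathsf m$ conditioned on $\mathcal T$. For a given $U$, they all miss this set with probability at most $e^{-n^3}$. The group $SO(n)$ has a $1/n$-net in operator norm with at most $(3n)^{n^2}$ points, so some draw serves every point of the net.

Moving $U$ by $1/n$ changes the log-eigenvalues of $X_U^{-1}J$ by $O(1/n)$. By (5) and (6), the drawn matrices therefore provide a detector attaining $E_o-\Delta$ for every $U$. Lemma 1 yields

$$\overline R(E_o-\Delta)\le\tfrac12\chi(\nu_s,6\sqrt v)-\tfrac14\log v+\tfrac18.$$

With $\gamma=1/4$, this gives (8) as an upper bound. If $\mathcal I(\mu)$ is finite, then $\chi(\nu_s,6\sqrt v)\to\chi(\nu_s,0)$ by monotone convergence. Using (14) and letting $\gamma\to0$ gives (9) as an upper bound. ∎

### 3.5 Counting Programs

**Lemma 4.** *Fix $\eta>0$. For large $n$ and $1\le T\le n^2$, the programs with at most $T$ steps fall into at most $n^{C_1T}$ classes of mutually close detectors. The constant $C_1$ depends only on $w$ and the set of operations.*

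*Proof:* There are only $n^{O(T)}$ programs of Type I.

For Type II, fix one of the $n^{O(T)}$ wiring diagrams. Regard the constants, and the values of the arithmetic steps at $y=0$, as at most $3T$ real parameters. Write $f^{(j)}$ for the homogeneous part of $f$ of degree $j$. For $j\ge1$,

$$(fg)^{(j)}=f(0)g^{(j)}+g(0)f^{(j)}+\sum_{0<i<j}f^{(i)}g^{(j-i)}.$$

By induction, each coefficient of degree $j\ge1$ at step $l$ is a polynomial of degree at most $jl$ in the parameters. So all coefficients of the polynomials whose signs are tested have degree at most $wT$ in the parameters.

Let $N=n^{C_2}$, with $C_2$ an integer chosen below. For each tested polynomial, each pair $a,a'$ of its coefficients, and each integer $|i|\le N$, record the sign of $Na-ia'$. By Theorem 3 there are $n^{O(T)}$ records.

Let $p,p'$ be corresponding tested polynomials of two programs with the same record. Either both vanish, or their coefficients agree within $1/N$ after each polynomial is divided by its largest coefficient modulus.

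Let $|x|\le n$ and $y=x+\sqrt\eta z$. For a polynomial of degree at most $w$ in $y$, the $L^2$ norm and the largest coefficient modulus agree within a factor $n^{O(w)}$ for large $n$. This follows by expanding in Hermite polynomials of $z$. In the nonvanishing case, therefore,

$$\|p-p'\|_{L^2}\le n^{O(w)}N^{-1}\|p\|_{L^2}.$$

Apply Theorem 4 to $p$ with $u=n^{-3w}$, and apply Chebyshev's inequality to $p-p'$. If $C_2$ is large in terms of $w$, the signs of $p$ and $p'$ differ with probability $O(n^{-3})$. A union bound over at most $n^2$ tests shows that the two detectors are close. ∎

*Proof of Theorem 5:* Part (a) is Proposition 4. For (b), choose $\epsilon$ so small that $L(E-\epsilon)\ge\frac34L(E)$. By Lemma 4, (13) and (17), the probability that some program with at most $T$ steps attains $E$ is at most

$$\exp\big(C_1T\log n-\tfrac12c_1L(E)n^2\big)$$

for large $n$. Take $T=\lfloor cL(E)n^2/\log n\rfloor$ with $c=c_1/(2C_1+2)$. ∎

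*Proof of Theorem 6:* The lower bound in (a) follows from (13) and (17). The upper bound follows by counting the Type I programs of Proposition 4. For (b) and (c), combine Propositions 3 and 5 with the inequality $\underline R(E_o-\Delta)\ge\rho(E_o-\Delta-\Delta^2)$. ∎

## 4. EXAMPLES AND NUMERICAL RESULTS

### 4.1 Signal Received through a Gaussian Mixing Matrix

Suppose that $n$ independent unit-variance Gaussian sources reach $n$ sensors through a known matrix with independent $\mathcal N(0,1/n)$ entries. The eigenvectors of $\Sigma$ are then Haar distributed and independent of the eigenvalues. Almost surely the eigenvalues stay bounded, and $\mu$ is the law of $1+\theta^2\lambda$, where $\lambda$ has the Marchenko–Pastur law on $[0,4]$. The theorems apply conditionally on the eigenvalues.

For this law [22],

$$h(u):=\mathbb E\log(1+u\lambda)=2\log a-1+\frac1a,\qquad a=\frac{1+\sqrt{1+4u}}2.$$

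Since $\lambda$ is the square of a standard semicircular variable, $\mathcal I(\mu)=\log\theta^2-\frac12$. Hence

$$E_o=\tfrac12\max_{0\le t\le1}\,[h(t\theta^2)-t\,h(\theta^2)],\qquad\kappa=\frac{st\,\theta^4}4\,e^{-1/2-2h(\theta^2)-2h(t\theta^2)},$$

with $\kappa$ evaluated at the maximizing $t$.

At an SNR of 0 dB ($\theta=1$), we find $E_o\approx0.034$, $E_{sq}\approx0.027$ and $\kappa\approx0.0062$. An ARE of about $0.80$ thus costs $2n$ operations. Every fixed ARE strictly between that value and one costs order $n^2/\log n$.

### 4.2 Subspace Signal

Let the signal be white, with total power $n$, on a Haar distributed subspace of dimension $\lfloor\beta n\rfloor$, where $0<\beta<1$. Then $\mu$ has mass $1-\beta$ at $1$ and mass $\beta$ at $1+\theta^2/\beta$. Formula (8) becomes

$$R(E_o-\Delta)=\tfrac12\beta(1-\beta)\log(1/\Delta)+O(1).$$

As $\theta\to0$, (6) and (7) give $E_o\sim\theta^4/(16\beta)$ and $E_{sq}\sim\theta^4/16$. The best ARE of programs with $o(n^2/\log n)$ steps therefore tends to $\beta$, which can be arbitrarily small.

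### 4.3 Locally Correlated Signal and Banded Detectors

Let $\Sigma$ be block diagonal, with independent blocks $U_i\Lambda_mU_i^T$ of the form (1). Assume that $m$ divides $n$ and that $m\ge n^\gamma$ for a fixed $\gamma>0$.

**Proposition 6.** *For each fixed $E\in(E_{sq},E_o)$, the least number of steps needed to attain $E$ is $\Theta(nm/\log n)$, with probability $1-e^{-\Omega(nm)}$.*

*Proof:* In the proof of Proposition 2, each block of $W_U$ now has trace zero. Theorem 1 on the product group gives the bound $\exp(-n(m-2)a/(24M^3))$. Proposition 1 and Lemma 4 then give the lower bound as before. For the upper bound, apply the second construction of Proposition 4 to each block. ∎

The banded implementation of the optimal detector takes $O(nm)$ steps. For such signals it is within a logarithmic factor of the cheapest program that improves on the energy detector by any fixed amount.

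### 4.4 Stationary Signal at Irregularly Placed Sensors

Fix $\theta>0$, and let $\mu$ be uniform on $\{1+\theta^2/2,\ 1+3\theta^2/2\}$. Let the sensor positions $\tau_1,\dots,\tau_n\in\mathbb R$ be linearly independent over the rationals, as almost all placements are.

**Proposition 7.** *Fix $E\in(E_{sq},E_o)$. For large $n$ there is a unit-variance stationary Gaussian signal, depending on $n$ and the positions, for which the optimal detector attains $E$ but every program attaining $E$ has $\Omega(n^2/\log n)$ steps.*

*Proof:* Take $M=1+2\theta^2$. In (1), let $\Sigma_{\rm sig}$ have eigenvalues $1/2$ and $3/2$, with multiplicities differing by at most one. By Theorem 1, all entries of $\Sigma_{\rm sig}-I$ are $O(\sqrt{\log n/n})$ with high probability.

Let $A$ be the off-diagonal part of $\Sigma_{\rm sig}$. Then $\|A\|\le\frac12+o(1)$, so $I+\frac\pi2A$ is a correlation matrix. Let $\xi$ be the sign vector of a Gaussian vector with this covariance. For $i\ne j$,

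$$\mathbb E\xi_i\xi_j=\tfrac2\pi\arcsin(\tfrac\pi2A_{ij})=A_{ij}+O(|A_{ij}|^3).$$

Hence $\|\mathbb E\xi\xi^T-\Sigma_{\rm sig}\|\to0$.

By Kronecker's approximation theorem, each sign vector $\xi$ has a frequency $\omega_\xi$ with $|e^{\mathrm i\omega_\xi\tau_j}-\xi_j|\le n^{-2}$ for all $j$. Take the stationary signal with covariance function $\tau\mapsto\mathbb E\cos(\omega_\xi\tau)$. Its observation covariance $\Sigma'$ satisfies $\|\Sigma'-\Sigma_U\|\to0$, and $I\preceq\Sigma'\preceq MI$ for large $n$.

For $0\prec J\preceq I$, (4) gives $|\Psi_s(J,\Sigma')-\Psi_s(J,\Sigma_U)|\le\|\Sigma'-\Sigma_U\|$. Taking $s=s_*$ and $J=X_U$ shows that $E$ is attainable at $\Sigma'$.

Now fix a small $\epsilon$ with $E-2\epsilon>E_{sq}$. If a program attains $E$ at $\Sigma'$, the list for its class in Lemma 4 contains a $J$ with $\Psi_s(J,\Sigma_U)\ge E-2\epsilon$ for some $s$. For most $U$, the union bound in the proof of Theorem 5 rules this out for all programs with at most $cn^2/\log n$ steps, if $c>0$ is small. ∎

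No bound on the bandwidth of this signal is claimed.

## 5. CONCLUSIONS

We have determined, up to constant factors, the operations and storage needed for each error exponent between those of the energy detector and the optimal detector. The results hold for covariances with bounded, nondegenerate spectrum and Haar distributed eigenvectors. In both program models, the cost jumps from at most $2n$ to order $n^2/\log n$ at the exponent of the energy detector. When the spectrum has finite logarithmic energy, the storage near full efficiency has the explicit form (9), and no detector structure improves on the quadratic one.

The lower bounds use counting and do not exhibit an explicit hard covariance. The operation bound does not cover indexed access to large tables, or real constants combined with unbounded degree or with arithmetic after comparisons. It also remains open whether $\underline R(E)=\overline R(E)$ at every intermediate exponent.
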